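# A Short Proof of the Convergence Theorem for Soft-Constrained Neural Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A soft-constrained neural network for density estimation (SC-NN-4pdf) fits its normalized output to nearest-neighbor density estimates. Trentin's convergence theorem bounds the asymptotic $L^2$ error of the trained network, assuming a kernel condition on the hidden-layer deltas and a bound on the learning rate. This paper gives a short, elementary proof of that theorem exactly as stated. The proof shows that, in dimension $d$, the kernel condition fails almost surely once there are $d+2$ observations, so the theorem holds vacuously. Two complements describe what is true without the condition. Any training procedure that reaches a sufficiently low loss obeys an explicit $L^1$ bound, and an $L^2$ bound if its estimates are uniformly bounded. The original $L^2$ bound, however, can fail even when the loss is minimized globally.

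**Keywords:** soft-constrained neural network; density estimation; Gori–Tesi condition; nearest-neighbor estimate; nonpaltry density function

## 1. Introduction

A neural network that estimates a probability density function (pdf) has to learn without labels, and its output has to integrate to one. The SC-NN-4pdf [1] meets the first requirement by taking nearest-neighbor estimates [2] as targets, and the second by normalization and a penalty term. The main theoretical result on this model is Theorem 2 of Trentin [3]. To our knowledge, the argument in [3] is the only one published. It combines the asymptotics of the targets, the absence of local minima under the kernel condition of Gori, Tesi and Tsoi [4,5], the convergence of backpropagation (BP), and a passage from the training loss to the $L^2$ error.

The proof given here needs none of these ingredients. The kernel condition is known to hold when the inputs, augmented by a constant coordinate, are linearly independent. Nguyen and Hein [6] point out that it is otherwise very hard to check. We show that, for the targets of the SC-NN-4pdf, this is almost surely the only case in which it holds. The hypotheses of the theorem therefore cannot be met for large samples. This proves the theorem in full, and also shows that it gives no guarantee for an actual training run.

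The proof copies one fitted neuron across the hidden layer. This device is due to Fukumizu and Amari [7], and was used in [8,9] to obtain poor local minima for specially constructed data. Here the data are prescribed, and the additional step is to lower the height of the sigmoid to the largest target. We obtain the fitted neuron by comparing the loss with its limits at infinity, a familiar method in nonlinear least squares; see [10] for the existence problem for logistic curves.

We also prove a convergence result whose hypotheses can be met. The closest work in that direction is by Bos and Schmidt-Hieber [11]. For kernel targets, Hölder densities and uniformly bounded networks, they bound the density-weighted risk, with rates, in terms of approximation and optimization errors. We treat the optimization error in the same spirit, but do not obtain rates.

Section 2 describes the model and its training. Section 3.1 contains the entire proof of the theorem of [3]. Sections 3.2 and 3.3 give the two complements, and Section 4 concludes.

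## 2. Materials and Methods

The setting is that of [3]. Let $X\subseteq[0,1]^d$ be compact, and let $p$ be *nonpaltry* over $X$, that is, a continuous pdf on $\mathbb R^d$ with $\int_Xp=1$. Such a pdf vanishes outside $X$ and is bounded. The observations $\mathbf x_1,\mathbf x_2,\dots$ are independent with pdf $p$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(X)$ and $L^2(X)$, and $t_+=\max(t,0)$.

The network has $h\ge1$ hidden neurons with activation $\sigma(t)=1/(1+e^{-t})$, and a ReLU output:

$$
\varphi(\mathbf x,\mathbf w)=G(\mathbf x,\mathbf w)_+,\qquad G(\mathbf x,\mathbf w)=c+\sum_{j=1}^h v_j\,\sigma(\boldsymbol\theta_j\cdot\mathbf x+b_j). \tag{1}
$$

The vector $\mathbf w$ collects all the parameters, which range over the real numbers. Everything below holds whether the output bias $c$ is adaptive or fixed at zero. We call $\mathbf w$ *admissible* if $Z(\mathbf w)=\int_X\varphi(\mathbf x,\mathbf w)\,d\mathbf x$ is positive. The corresponding estimate is $\tilde p_{\mathbf w}=\varphi(\cdot,\mathbf w)/Z(\mathbf w)$.

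### 2.1. Review of the Training Criterion and of the Kernel Condition

Fix a positive integer $k$ and put $k_n=\lfloor k\sqrt n\rfloor$. Throughout we take $n>k^2$, so that $1\le k_n<n$. Let $B_m$ be the smallest closed ball centered at $\mathbf x_m$ that contains $k_n+1$ of the points $\mathbf x_1,\dots,\mathbf x_n$, and let $V(B_m)$ be its volume. The targets are $y_m=k_n/(nV(B_m))$, which are almost surely finite and positive. Training applies gradient descent to

$$
\mathcal L_n(\mathbf w)=\frac12\sum_{m=1}^n\bigl(y_m-\tilde p_{\mathbf w}(\mathbf x_m)\bigr)^2+\frac{\rho}{2}\bigl(1-Z(\mathbf w)\bigr)^2, \tag{2}
$$

where $\rho\ge0$ is either constant or tends to zero.

The kernel condition concerns the unnormalized loss $C_n(\mathbf w)=\frac12\sum_m(y_m-\varphi(\mathbf x_m,\mathbf w))^2$. Let $\mathcal X_n$ be the $n\times(d+1)$ matrix with rows $(\mathbf x_m,1)$, and let $a_j(m)=\boldsymbol\theta_j\cdot\mathbf x_m+b_j$. The *delta layer trace* $\mathcal Y(\mathbf w)$ is the $n\times h$ matrix with entries $\partial C_n/\partial a_j(m)$. In [3], $\mathcal D_1^{\mathcal Y}$ is the set of traces obtained as all the parameters vary, and it is assumed that $\ker[\mathcal X_n^T]\cap\mathcal D_1^{\mathcal Y}=\{0\}$. In other words, for every $\mathbf w$ at which the trace is defined,

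$$
\mathcal X_n^T\,\mathcal Y(\mathbf w)=0\quad\Longrightarrow\quad\mathcal Y(\mathbf w)=0. \tag{3}
$$

## 3. Results

Section 3.1 proves the convergence theorem. It uses only calculus, linear algebra, and the fact that the zero set of a nonzero polynomial has Lebesgue measure zero. The remaining sections, on which that proof does not depend, study the estimator without condition (3).

### 3.1. Proof of the Convergence Theorem

Let $0<\epsilon_1<\epsilon$. As in [3], fix an architecture that has admissible weights $\mathbf w^*$ with

$$
\|\tilde p_{\mathbf w^*}-p\|_2<\epsilon_1. \tag{4}
$$

The property required of the trained weights $\mathbf w_n$ is

$$
E\bigl[\|\tilde p_{\mathbf w_n}-p\|_2\bigr]<\epsilon\qquad\text{and}\qquad\operatorname{Var}\bigl[\|\tilde p_{\mathbf w_n}-p\|_2\bigr]<\epsilon. \tag{5}
$$

**Theorem 1** (Theorem 2 of [3])**.** *Suppose that, for every $n$, condition (3) holds and BP is run on $\mathcal L_n$ without early stopping. Suppose also that the learning rate $\eta$ obeys $|1-\eta\lambda_{\max}|<1$ at every step, where $\lambda_{\max}$ is the largest eigenvalue of the Hessian of $\varphi$ in $\mathbf w$. Then there is an $n_0$ such that, for every $n>n_0$, training converges to weights $\mathbf w_n$ that satisfy (5).*

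**Proof.** We show that (3) has probability zero for each $n\ge d+2$. Suppose that (3) holds for a given sample. Let $U\subseteq\mathbb R^n$ be the column space of $\mathcal X_n$, and let $\bar y=\max_m y_m$.

*Step 1: fit one neuron.* For $v>\bar y$, put

$$
g_m(t)=\tfrac12\bigl(v\sigma(t)-y_m\bigr)^2,\qquad F(\mathbf a)=\sum_{m=1}^n g_m(a_m),\qquad t_m(v)=\log\frac{y_m}{v-y_m}. \tag{6}
$$

The derivative $g_m'(t)$ has the sign of $t-t_m(v)$. In particular, $g_m$ approaches its finite limits $g_m(\pm\infty)$ from below.

We claim that $F$ attains its infimum on $U$. Take a minimizing sequence $\mathbf a^{(i)}\in U$ that converges to some $\boldsymbol\alpha\in[-\infty,\infty]^n$, so that $\inf_UF=\sum_mg_m(\alpha_m)$. Let $I=\{m:\alpha_m\text{ is finite}\}$. The projection of $U$ onto the coordinates in $I$ has a closed range and a linear right inverse on that range. By adding vectors of $U$ that tend to zero, we may therefore arrange that $a^{(i)}_m=\alpha_m$ for all $m\in I$. For $m\notin I$ and large $i$, we have $g_m(a_m^{(i)})\le g_m(\alpha_m)$. Hence $F(\mathbf a^{(i)})\le\inf_UF$ for large $i$, which proves the claim.

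*Step 2: copy the neuron.* Let $\mathbf a$ minimize $F$ on $U$, and write $a_m=\boldsymbol\theta\cdot\mathbf x_m+b$. Give every hidden neuron the parameters $\boldsymbol\theta,b$ and the output weight $v/h$, and set $c=0$. Then $\varphi(\mathbf x_m,\mathbf w)=v\sigma(a_m)>0$, so the ReLU is differentiable there, and every column of $\mathcal Y(\mathbf w)$ equals $\nabla F(\mathbf a)/h$.

By minimality, $\nabla F(\mathbf a)$ is orthogonal to $U$, that is, $\mathcal X_n^T\mathcal Y(\mathbf w)=0$. Condition (3) gives $\nabla F(\mathbf a)=0$, so $a_m=t_m(v)$ for all $m$. Thus $(t_1(v),\dots,t_n(v))\in U$ for every $v>\bar y$. Since $U$ is a closed subspace, it also contains

$$
\lim_{v\downarrow\bar y}\frac{(t_1(v),\dots,t_n(v))}{-\log(v-\bar y)}=\mathbf 1_S,\qquad S=\{m:y_m=\bar y\}, \tag{7}
$$

where $\mathbf 1_S$ is the indicator vector of $S$.

*Step 3: this has probability zero.* The sample has a joint density, so a nonzero polynomial in its coordinates is almost surely nonzero. In particular, the pairwise distances are almost surely distinct. The radius of $B_m$ is the distance from $\mathbf x_m$ to another sample point, so at most two targets share any value. Hence $1\le|S|\le2<n$.

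Now fix any nonempty proper subset $T$ of $\{1,\dots,n\}$. The all-ones vector and $\mathbf 1_T$ are linearly independent. Since $n\ge d+2$, they can be completed by $d$ further columns to a matrix of rank $d+2$. The Gram determinant of the columns of $[\mathcal X_n,\mathbf 1_T]$ is therefore a nonzero polynomial in the sample coordinates. So, almost surely, none of the finitely many vectors $\mathbf 1_T$ lies in $U$, which contradicts (7).

The hypotheses of the theorem thus hold with probability zero, and the theorem follows. $\square$

The threshold $d+2$ is exact: for $n\le d+1$ the rows of $\mathcal X_n$ are almost surely linearly independent, and (3) holds. The proof also covers the weaker assumptions that (3) holds only for large $n$, or only with positive probability.

### 3.2. Asymptotic Convergence without the Kernel Condition

In [3], the kernel condition and the learning rate serve only to conclude that training reaches a global minimum of $\mathcal L_n$. We now assume a weaker property of this kind directly. Let the $\mathbf w_n$ be admissible weights that depend measurably on the sample. We say that they *match* a fixed admissible $\mathbf w$ if, almost surely,

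$$
\mathcal L_n(\mathbf w_n)\le\mathcal L_n(\mathbf w)+\gamma_n \tag{8}
$$

for a deterministic sequence $\gamma_n=o(n)$. Write

$$
|f|_n^2=\frac1n\sum_{m=1}^nf(\mathbf x_m)^2,\qquad R(\mathbf w)=\int_X(\tilde p_{\mathbf w}-p)^2\,p,
$$

and regard the targets as a function $y$ on the sample points.

**Lemma 1.** *If $(\mathbf w_n)$ matches $\mathbf w$, then $|\tilde p_{\mathbf w_n}-p|_n\le|\tilde p_{\mathbf w}-p|_n+\xi_n$, where $E[\xi_n^2]\to0$.*

**Proof.** We first control the targets by the coverage argument of [2]. Given $\mathbf x_1$, the distances to the other observations are independent and have a common continuous distribution function. Hence $Q=\int_{B_1}p$ is distributed as the $k_n$-th smallest of $n-1$ independent uniform variables, that is, as $\mathrm{Beta}(k_n,n-k_n)$. For $k_n>2$,

$$
E[Q^{-1}]=\frac{n-1}{k_n-1},\qquad E[Q^{-2}]=\frac{(n-1)(n-2)}{(k_n-1)(k_n-2)},
$$

so $k_n/(nQ)\to1$ in mean square.

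Almost surely $p(\mathbf x_1)>0$. Since $k_n/n\to0$, the law of large numbers then shows that the radius of $B_1$ tends to zero. Therefore $Q/V(B_1)$, which is at most $\sup p$, tends to $p(\mathbf x_1)$ almost surely. The target $y_1$ is the product of $k_n/(nQ)$ and $Q/V(B_1)$, so by symmetry

$$
E\bigl[|y-p|_n^2\bigr]=E\bigl[(y_1-p(\mathbf x_1))^2\bigr]\to0.
$$

In (8), the penalty at $\mathbf w_n$ is nonnegative and the penalty at $\mathbf w$ is bounded. Hence $|y-\tilde p_{\mathbf w_n}|_n\le|y-\tilde p_{\mathbf w}|_n+o(1)$, with a deterministic $o(1)$. The triangle inequality gives the claim with $\xi_n=2|y-p|_n+o(1)$. $\square$

To pass from the sample to the whole of $X$, we use two published results on the Vapnik–Chervonenkis (VC) dimension.

- For fixed $d$ and $h$, the sets $\{(\mathbf x,z)\in\mathbb R^{d+1}:G(\mathbf x,\mathbf w)<z\}$, with $\mathbf w$ unrestricted, form a class of finite VC dimension (Karpinski and Macintyre [12]).
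- If $\mathcal C$ is a countable class of measurable sets of finite VC dimension, then $E[\sup_{C\in\mathcal C}|P_n(C)-P(C)|]\to0$, where $P_n$ is the empirical measure of $n$ independent draws from $P$ (Vapnik and Chervonenkis [13]).

**Theorem 2.** *Let $\mathbf w^*$ satisfy (4), let $(\mathbf w_n)$ match $\mathbf w^*$, and let $M\ge\sup p$. Then*

$$
\limsup_{n\to\infty}E\bigl[\|\tilde p_{\mathbf w_n}-p\|_1\bigr]<2(M\epsilon_1^2)^{1/3}. \tag{9}
$$

*If, in addition, $\tilde p_{\mathbf w_n}\le M$ on $X$ almost surely, $\epsilon\le1$, and $\epsilon_1\le\epsilon^3/(3M^2)$, then (5) holds for all large $n$.*

**Proof.** Consider the deficit $u_{\mathbf w}=(p-\tilde p_{\mathbf w})_+$. It satisfies $0\le u_{\mathbf w}\le p\le M$, however large the weights are. Both $p$ and $\tilde p_{\mathbf w}$ integrate to one over $X$, so $\|\tilde p_{\mathbf w}-p\|_1=2\int_Xu_{\mathbf w}$ (Scheffé's identity). As $X$ has volume at most one, Hölder's inequality gives

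$$
\|\tilde p_{\mathbf w}-p\|_1\le2\Bigl(\int_Xu_{\mathbf w}^3\Bigr)^{1/3}\le2\Bigl(\int_Xu_{\mathbf w}^2\,p\Bigr)^{1/3}. \tag{10}
$$

For fixed $t\ge0$,

$$
\{u_{\mathbf w}^2>t\}=\{p>\sqrt t\}\cap\{G(\cdot,\mathbf w)/Z(\mathbf w)<p-\sqrt t\}.
$$

The function $G(\cdot,\mathbf w)/Z(\mathbf w)$ has the same form as $G$ in (1). These sets thus arise from those of [12] by taking preimages under the fixed map $\mathbf x\mapsto(\mathbf x,p(\mathbf x)-\sqrt t)$ and intersecting with a fixed set. Neither operation increases the VC dimension. Applying [13] for each $t$ and integrating over $0\le t\le M^2$, we obtain by dominated convergence

$$
E\Bigl[\sup_{\mathbf w}\Bigl|\,|u_{\mathbf w}|_n^2-\int_Xu_{\mathbf w}^2\,p\,\Bigr|\Bigr]\to0. \tag{11}
$$

By continuity, the supremum may be restricted to admissible $\mathbf w$ with rational entries, so countable classes suffice.

Since $u_{\mathbf w_n}\le|\tilde p_{\mathbf w_n}-p|$, Equation (11) and Lemma 1 yield

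$$
\limsup_nE\Bigl[\int_Xu_{\mathbf w_n}^2\,p\Bigr]\le\limsup_nE\bigl[|\tilde p_{\mathbf w_n}-p|_n^2\bigr]\le R(\mathbf w^*)<M\epsilon_1^2.
$$

Together with (10) and Jensen's inequality, this proves (9).

Under the additional assumptions, $\|\tilde p_{\mathbf w_n}-p\|_2^2\le M\|\tilde p_{\mathbf w_n}-p\|_1$. For large $n$ it follows that

$$
E\bigl[\|\tilde p_{\mathbf w_n}-p\|_2^2\bigr]<2M^{4/3}\epsilon_1^{2/3}<\epsilon^2\le\epsilon,
$$

which implies both inequalities in (5). $\square$

These hypotheses can be met for every nonpaltry $p$ and every $\epsilon\le1$. By Cybenko's theorem [14], finite sums $\sum_jv_j\sigma(\boldsymbol\theta_j\cdot\mathbf x+b_j)$ are dense in $C([0,1]^d)$. Taking positive parts and normalizing preserves uniform convergence to $p$. So, for any $M>\sup p$ and any $\epsilon_1>0$, some architecture has weights $\mathbf w^*$ that satisfy (4) and $\tilde p_{\mathbf w^*}\le M$. Weights that minimize $\mathcal L_n$ up to $o(n)$, subject to $\tilde p_{\mathbf w}\le M$, then match $\mathbf w^*$.

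The bound on the estimates cannot simply be omitted from the $L^2$ statement. Let $X=[0,1]$, suppose that $\mathbf w^*$ has a neuron with zero output weight, and let that neuron contribute $t^{3/4}\sigma(-tx)$ instead. As $t\to\infty$, this term tends to zero in $L^1$ and, almost surely, at every sample point, while its $L^2$ norm diverges. The loss therefore tends to $\mathcal L_n(\mathbf w^*)$, and the $L^2$ error tends to infinity.

### 3.3. Limits of Global Minimization

Theorem 1 allows any $\epsilon_1<\epsilon$, whereas Theorem 2 requires $\epsilon_1$ to be small in a way that depends on $p$. Some such dependence is necessary. The training loss measures the squared error with weight $p$, while (5) measures it with respect to Lebesgue measure. The passage from Equation (13) to Equation (9) in [3] does not account for this difference.

**Proposition 1.** *Let $d=h=1$ and $X=[0,1]$. For every $\epsilon_1>0$ there are a nonpaltry $p$ and weights $\mathbf w^*$ satisfying (4) such that every sequence with $\mathcal L_n(\mathbf w_n)\le\inf\mathcal L_n+o(n)$ has*

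$$
\liminf_{n\to\infty}E\bigl[\|\tilde p_{\mathbf w_n}-p\|_2\bigr]\ge\tfrac12 .
$$

**Proof.** For large $H$, let $s$ be the tent function of height $H$ with base $[0,H^{-5/2}]$. Let $q$ be the trapezoidal function of height $2$ with base $[\frac12,1]$ and two ramps of width $H^{-3/2}/4$. Then $p=s+q$ is a nonpaltry pdf.

Since $\int s^2=H^{-1/2}/3$, the pdf $p$ tends to $2\cdot\mathbf 1_{[1/2,1]}$ in $L^2$ as $H\to\infty$. The network output $2\sigma(t(x-\frac12))$ has integral one and tends to the same limit as $t\to\infty$. So (4) can be met for all large $H$.

Put $f=H\mathbf 1_{[0,1/H]}$. Direct integration gives

$$
A:=\int(s-2)_+^2\,p=\bigl(\tfrac14+o(1)\bigr)\sqrt H,\qquad\int(f-p)^2\,p=\frac{\sqrt H}{12}+\int q^3\le\frac{\sqrt H}{12}+4. \tag{12}
$$

Fix $H$ so large that (4) can be met, $\int(f-p)^2p<A$, and $\int q\ge\frac34$. The normalization of $\sigma(t(1/H-x))$ tends to $f$ boundedly and almost everywhere as $t\to\infty$. Hence $R(\mathbf w')<A$ for some fixed admissible $\mathbf w'$, and $(\mathbf w_n)$ matches $\mathbf w'$.

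Since $h=1$, every estimate is monotone. A nondecreasing pdf on $[0,1]$ is at most $2$ on $[0,\frac12]$. So, if $\tilde p_{\mathbf w_n}$ is nondecreasing, Lemma 1 gives

$$
|(s-2)_+|_n\le|\tilde p_{\mathbf w_n}-p|_n\le|\tilde p_{\mathbf w'}-p|_n+\xi_n.
$$

The left side tends to $\sqrt A$ in probability, and the right side tends to the smaller number $\sqrt{R(\mathbf w')}$. With probability tending to one, $\tilde p_{\mathbf w_n}$ is therefore nonincreasing. It then gives $[\frac12,1]$ mass at most $\frac12$, whereas $p$ gives it mass at least $\frac34$. On this event,

$$
\|\tilde p_{\mathbf w_n}-p\|_2\ge\|\tilde p_{\mathbf w_n}-p\|_1\ge2\bigl(\tfrac34-\tfrac12\bigr)=\tfrac12.\qquad\square
$$

## 4. Conclusions

The convergence theorem for SC-NN-4pdfs follows from one observation. Its kernel condition forces the indicator of the largest target to be an affine function of the inputs, and this almost surely fails for $n\ge d+2$. The theorem is therefore true as stated, but vacuous. Replacing its hypotheses by global minimization of the loss makes it false.

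The qualitative claim that a suitable SC-NN-4pdf can estimate any nonpaltry pdf to any precision does survive, in the form of Theorem 2. That result assumes that training reaches a sufficiently low loss. Whether BP does so under conditions that large samples can satisfy is not settled here.

## Abbreviations

| | |
|---|---|
| pdf | Probability density function |
| SC-NN-4pdf | Soft-constrained neural network for density estimation |
| BP | Backpropagation |
| ReLU | Rectified linear unit |
| VC | Vapnik–Chervonenkis |
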